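# Recruitment Rankings That Survive the Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

A hiring committee often hands in a ranking, and someone else later decides how far down it the offers go. We ask what this division of labor costs in the batch recruitment model of Kehne, Procaccia and Wang. There, a candidate has a value $x$ and accepts with probability $p\ge\delta$, and acceptances beyond a target $M$ are penalized with weight $\lambda$.

Two rankings are enough. Under the linear penalty, the better of greedy by $x$ and greedy by $xp$ is a tight $1/2$-approximation, although each alone has ratio $\Theta(\delta)$. One ranking is not enough. The best score that uses neither $M$ nor $\lambda$ is $xp^{1/\varphi^2}$, where $\varphi$ is the golden ratio, and its ratio has order $\delta^{1/\varphi}$. We determine the optimal order in all eight settings given by whether the committee knows the target, knows the penalty weight, and may consult the whole pool.

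## 1 Introduction

A department usually reads its applications before its budget is settled. The committee can judge how strong each candidate is and how likely the candidate is to come. The number of positions, and the cost of exceeding it, are decided elsewhere. So the committee submits a ranked list, and the dean draws a line through it. How should the list be ordered?

Kehne, Procaccia and Wang [6] introduced a model in which this question is precise. Offers go out in one batch, candidates accept independently, and the department pays a penalty for missing its target. They show that if only the penalty matters, then sorting by acceptance probability is optimal for every target and every convex loss.

Once values matter, the natural orders do badly. For the one-sided linear loss and probabilities at least $\delta$, they prove that sorting by expected value (xpGreedy) has ratio $\Theta(\delta)$. For sorting by value (xGreedy), they place the ratio between $\Omega(\delta^2)$ and $O(\delta)$. We ask whether the fault lies with these two orders or with the use of a ranking.

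### 1.1 Our Results

We first show that the two greedy rules never fail together. For the one-sided linear loss, the optimum is at most the sum of their utilities (Theorem 1). A fair coin between them is therefore a $1/2$-approximation, and no randomized ranking that ignores $\lambda$ does better.

We then find the best single ranking. A *score rule* grades each candidate separately, while a *list rule* sees the whole pool. Table 1 gives the optimal ratios for both the linear and the quadratic one-sided loss. It uses

$$\beta_M=\frac{\sqrt{4M^2+1}-2M+1}{2},\qquad \Gamma_M(\delta)=\min\{\delta^{1/(M+1)},\ \omega\},$$

where $\omega\in(0,1)$ solves $\omega=\delta^\omega$. The exponent $\beta_M$ decreases from $\beta_1=1/\varphi\approx0.618$ to $1/2$. As $\delta\to0$, we have $\omega\sim\log\log(1/\delta)/\log(1/\delta)$.

| Committee knows | Best score rule | Best list rule |
|---|---|---|
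| neither | $\delta^{1/\varphi}$ | $\delta^{1/2}$ |
| $\lambda$ only | $\delta^{1/2}$ | $\delta^{1/4}$ |
| $M$ only | $\delta^{\beta_M}$ | $\Gamma_M(\delta)$ |
| both | $\Gamma_M(\delta)$ | $1$ |

*Table 1: Optimal worst-case ratios, up to universal constants (Theorems 2–4).*

The impossibility results use no complexity assumption.

### 1.2 Related Work

**Batch recruitment.** Besides the greedy bounds above, Kehne et al. [6] give a constant-factor algorithm for the one-sided linear loss. In its running time, the exponent of $n$ has order at least $1/\delta^2$. They evaluate the greedy rules under the one-sided quadratic loss only experimentally.

Epstein and Ma [4] study the same linear model. They show that value-ordered policies can be arbitrarily bad, and give guarantees when all values are at least a fixed fraction of $\lambda$. Theorem 1 needs no bound on either values or probabilities. Cominetti et al. [2] consider simultaneous offers under a different objective, and Purohit et al. [9] consider sequential offers.

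**Scores.** Kleinberg and Raghu [7] initiated the study of team selection by individual test scores. Sekar et al. [10] show that *replication scores*, which grade a candidate by the value of a team of copies, give constant factors for a broad class of monotone submodular objectives. The score in Theorem 3(b) is their idea applied to our non-monotone objective. It remains optimal here, but its ratio is not constant.

**Universal orders.** Orders that serve every budget have been studied for knapsack [3, 8] and for incremental maximization [1]. Disser et al. [3] mix a density order with a few large items placed first, and our list rules borrow this idea. Theorem 1 is an analogue of the classical knapsack bound "density greedy plus one item." In those problems the objective is fixed and a budget varies. Here the hidden parameters change the objective, and with it the merit of safe candidates relative to risky ones.

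## 2 Problem Formulation

We use the model of [6]. Candidate $i\in[n]$ has a *type* $(x_i,p_i)$ and accepts an offer independently with probability $p_i$. For a set $S$ of offers, let $N_S$ be the number of acceptances, and let $\mu_S=\sum_{i\in S}p_i$. Given a target $M\in\mathbb N_+$ and a weight $\lambda>0$, the utility is

$$U(S)=R(S)-\lambda V(S),\qquad R(S)=\sum_{i\in S}p_ix_i,\qquad V(S)=\mathbb E\,\rho(N_S).$$

The loss is either $L_1^+$, with $\rho(k)=(k-M)_+$, or $L_2^+$, with $\rho(k)=(k-M)_+^2$. We write $\mathrm{OPT}=\max_SU(S)$.

Throughout, $p_i\ge\delta$ for some $\delta\in(0,1/2]$, and $0<x_i\le\lambda$. The latter condition says that no candidate is worth a certain overshoot. It is weaker than the condition $x_i\le(1-c)\lambda$ used for the greedy rules in [6]. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

**Cutoffs.** The *ratio* of a ranking is the utility of its best prefix divided by OPT. The *greedy cutoff* walks down the ranking and stops just before the first candidate who would lower $U$. All our lower bounds on the ratio hold even for the greedy cutoff. All our upper bounds hold for the best prefix.

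**Rules.** Each of $M$ and $\lambda$ is either known to a rule or hidden from it.

- A *score rule* sorts by a function $s(x,p)$ in decreasing order, breaking ties by index. The function may depend on the known parameters, but not on the pool or on $\delta$.
- A *list rule* maps the pool and the known parameters to any ranking. It may use $\delta$, since it can read the smallest probability from the pool.

## 3 Theoretical Results

### 3.1 Two Rankings

Let $S_{\rm X}$ and $S_{\rm XP}$ be the greedy cutoffs of the scores $x$ and $xp$.

**Theorem 1.** *Consider the $L_1^+$ loss.*

*(a) We have $\mathrm{OPT}\le U(S_{\rm X})+U(S_{\rm XP})$, even without the condition $x_i\le\lambda$.*

*(b) For every $\epsilon>0$, there is an instance on which both rankings have ratio at most $1/2+\epsilon$.*

*(c) Every randomized list rule from which $\lambda$ is hidden has expected ratio at most $1/2+O(\sqrt\delta)$ on some instance.*

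We prove this in Appendix A.3. After the $M$ likeliest candidates are removed from a set, treating the remaining acceptances as Poisson costs no more than the original penalty. Sorting by value competes with every Poisson solution, and xpGreedy pays for the removed candidates.

Both sets can be computed with $O(n\log n+nM)$ arithmetic operations, by maintaining $\mathbb P(N_S=k)$ for $k<M$. For $L_2^+$, the better of the two is still a constant-factor approximation (Lemma 5 with $h=0$).

### 3.2 One Ranking from a Score

All remaining results hold for both losses.

**Theorem 2.** *Suppose $\lambda$ is hidden.*

*(a) For $\alpha\in[0,1]$, the score $xp^\alpha$ has ratio $\gtrsim\min\{\delta^{1-\alpha},\ \delta^{\alpha+\alpha(1-\alpha)/M}\}$. In particular, $\alpha=1-\beta_M$ gives ratio $\gtrsim\delta^{\beta_M}$ at target $M$ and at every larger target.*

*(b) For every $M$ and every score, there are arbitrarily small $\delta$ and instances with target $M$ on which the ratio is $\lesssim\delta^{\beta_M}$.*

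The proof is in Appendix A.4. Taking $\alpha=1-\beta_1=1/\varphi^2$ gives the golden score. Taking $\alpha=0$ shows that xGreedy has ratio $\Theta(\delta)$ under $L_1^+$, which closes the gap in [6].

One might expect $x\sqrt p$ to be best, but three types together defeat it. A few moderately risky candidates at the top make a group of safe candidates unprofitable. That group in turn cuts off the valuable long shots below it.

Part (b) cannot hold for all $\delta$, because a score tuned to one $\delta$ achieves order $\sqrt\delta$ there (see Theorem 4(a)).

**Theorem 3.** *Suppose $\lambda$ is known.*

*(a) The score $x\max\{\sqrt p,\ x/\lambda\}$ has ratio $\gtrsim\sqrt\delta$ at every target.*

*(b) The score $x\max\{p,\ (x/\lambda)^{1/M}\}$ has ratio $\gtrsim\Gamma_M(\delta)$.*

*(c) For all $M$, $\lambda$ and $\delta$, every score has ratio $\lesssim\Gamma_M(\delta)$ on some pool.*

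The proof is in Appendix A.5. Since $\Gamma_1(\delta)\le\sqrt\delta$, part (c) shows that both (a) and (b) are optimal.

### 3.3 One Ranking from the Pool

A list rule that knows both parameters can put an optimal set first. The other three cases are as follows.

**Theorem 4.** *The optimal worst-case ratio of a list rule is*

*(a) $\Theta(\delta^{1/2})$ if $M$ and $\lambda$ are both hidden;*

*(b) $\Theta(\Gamma_M(\delta))$ if only $M$ is known;*

*(c) $\Theta(\delta^{1/4})$ if only $\lambda$ is known.*

The proof is in Appendix A.6. Part (a) is attained by sorting by $x\max\{p,\sqrt\delta\}$. Parts (b) and (c) use the following ranking, with a suitable $h$.

> **Algorithm 1** Reserve($h$)
> 1. List the $h$ candidates with the largest $x_ip_i$, in decreasing order of $x_ip_i$.
> 2. Append all remaining candidates in decreasing order of $x_i$.

Informally, reserving a fraction $\gamma$ of the $M$ seats secures ratio $\gamma$ when $\lambda$ is huge. When $\lambda$ is moderate, it can cost a factor $\delta^\gamma$. These two effects balance at $\gamma=\omega$.

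## 4 Discussion

In the worst case, a second ranking is worth more than any refinement of a single score. Two naive lists secure half of the optimum. No score secures a constant fraction, even with full knowledge of $M$ and $\lambda$. When the target is known, seeing the pool and learning $\lambda$ yield the same optimal rate.

We have not optimized the constants in Table 1. We have also required the dean to take a prefix, and allowing the dean to skip candidates may change the rates. Under two-sided losses the optimum can be negative, so a different performance measure would be needed.

## A Proofs

### A.1 Preliminaries

Let $w_i=p_ix_i$. Let $W(O)$ be the sum of the $M$ largest $w_i$ in $O$ (all of them if $|O|<M$), and let $W=W([n])$. Define

$$\theta(x)=\min\{1,(x/\lambda)^{1/M}\},\qquad \Phi(t)=\mathbb E(\mathrm{Poi}(t)-M)_+ .$$

The derivative $\Phi'(t)=\mathbb P(\mathrm{Poi}(t)\ge M)$ is increasing.

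Let $\mathrm{sym}_M$ be the elementary symmetric polynomial of degree $M$. For $z\ge0$,

$$\mathrm{sym}_M(z)\le\frac{(\sum_iz_i)^M}{M!}\le\Big(\frac eM\sum_iz_i\Big)^M.\tag{1}$$

Put $D(S)=\mathbb E[\rho(N_S+1)-\rho(N_S)]$. For $j\notin S$,

$$U(S\cup\{j\})-U(S)=p_j\,(x_j-\lambda D(S)),\qquad \mathbb P(N_S\ge M)\le D(S)\le2\,\mathrm{sym}_M(p_S).\tag{2}$$

The first inequality is an equality for $L_1^+$. The second holds because $2k+1\le2\binom{M+k}{M}$ for $k\ge0$, and $\mathbb E\binom{N_S}{M}=\mathrm{sym}_M(p_S)$.

**Lemma 1** (Poisson Sandwich). *Consider the $L_1^+$ loss. Let $T$ be $S$ without its $M$ likeliest members, with $T=\emptyset$ if $|S|\le M$. Then $\Phi(\mu_T)\le V(S)\le\Phi(\mu_S)$.*

The right inequality is classical; see [5]. The left one yields our bound on the optimum.

**Lemma 2** (Ceiling). *If every candidate outside $G\subseteq[n]$ has value at most $\bar x$, then*

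$$\mathrm{OPT}\le R(G)+W([n]\setminus G)+2M\bar x\,\theta(\bar x).$$

The *core* of a ranking is its longest prefix in which each candidate $i$, when appended, raises $U$ by at least $w_i/2$.

**Lemma 3** (Core). *Let $G$ be the core. The greedy cutoff has utility at least $R(G)/2$. If $G\ne[n]$ and $j$ is the next candidate, then $|G|\ge M$ and the following hold.*

*(a) For $\beta\in[0,1]$, we have $\theta(x_j)^\beta\le\frac{4e}M\sum_{i\in G}p_i^\beta$.*

*(b) For $\sigma\in(0,1]$ and $H\subseteq G$ with $|H|=h\le M$, we have $\theta(x_j)\le4eA\,\sigma^{1-h/M}$, where $A=(h+\mu_{G\setminus H}/\sigma)/M$.*

**Conventions for lower bounds.** If $G=[n]$, the ratio is at least $1/2$. We therefore always assume $G\neq[n]$, and it suffices to bound $\mathrm{OPT}/R(G)$.

Every score that we use lies between $xp$ and $x$. Let $s$ denote the score of $j$. Then $s\le x_j$, and $w_i\le s$ outside $G$. If $\bar x$ bounds the values outside $G$, Lemma 2 gives

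$$\mathrm{OPT}\le R(G)+Ms+2M\bar x\,\theta(\bar x).\tag{3}$$

**Conventions for upper bounds.** A candidate is *sure* if $p=1$. Sure candidates get the smallest indices, so they win ties. A *wall* consists of $M$ identical sure candidates. *Many copies* of $(x,p)$ means at least $\lceil M/p\rceil$ copies.

A prefix $P$ *blocks* candidate $i$ if $\lambda\,\mathbb P(N_P\ge M)\ge x_i$. By (2), such a candidate cannot raise $U$ anywhere after $P$. A wall blocks everyone.

**Lemma 4** (Copies). *(a) If the pool contains many copies of $(x,p)$, then $\mathrm{OPT}\ge Mx\,\theta(x)/(8e)$.*

*(b) If $S$ consists of $h<M$ copies of $(c,1)$ and any number of copies of $(x,p)$, then*

$$U(S)\le hc+Mxp+2Mx\,\theta(x)^{1+h/(M-h)}.$$

**Lemma 5** (Reserve). *Let $G\ne[n]$ be the core of* Reserve($h$)*, let $j$ be the next candidate, and put $r=R(G)$. Then $r\ge\min\{h,M\}\,W/M$. If $h\le M$, then $\sigma=\min\{1,r/(Mx_j)\}$ satisfies*

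$$\sigma\ge\delta,\qquad W\le 2r/\sigma,\qquad\theta(x_j)\le8e\,\sigma^{1-h/M},\qquad \mathrm{OPT}\lesssim W+r\,\sigma^{-h/M}.$$

### A.2 Proofs of the Lemmas

#### A.2.1 Proof of Lemma 1

**Upper bounding $V(S)$.** A convex $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ for all integers $k\ge0$. Hence $\mathbb Ef(\mathrm{Poi}(p))\ge\mathbb Ef(\mathrm{Ber}(p))$. Replacing the Bernoulli variables one at a time gives $V(S)\le\Phi(\mu_S)$.

**Lower bounding $V(S)$.** The case $|S|\le M$ is trivial. Otherwise write $S=[m]$ with $p_1\ge\dots\ge p_m$, and put $t_k=\sum_{i=M+1}^kp_i$.

Fix $k>M$, and give each $i<k$ an independent exponential clock of rate $p_i$. This clock rings by time 1 with probability at most $p_i$. While fewer than $M$ clocks have rung, the others have total rate at least $\sum_{i=M}^{k-1}p_i\ge t_k$. By memorylessness, the time of the $M$th ring is stochastically at most a sum of $M$ independent exponentials of rate $t_k$. Hence $\mathbb P(N_{[k-1]}\ge M)\ge\Phi'(t_k)$, and

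$$V(S)\overset{\rm(i)}=\sum_{k=M+1}^mp_k\,\mathbb P(N_{[k-1]}\ge M)\ge\sum_{k=M+1}^m(t_k-t_{k-1})\,\Phi'(t_k)\overset{\rm(ii)}\ge\Phi(t_m)=\Phi(\mu_T).$$

Here (i) follows from (2), and (ii) holds because $\Phi'$ is increasing. ∎

#### A.2.2 Proof of Lemma 2

It suffices to treat $L_1^+$, which is the smaller loss. Since all values are at most $\lambda$, we may assume $\bar x\le\lambda$. For any $S$, we have $U(S)\le R(G)+U(S\setminus G)$. By Lemma 1,

$$U(S\setminus G)\le W([n]\setminus G)+\sup_{t\ge0}\,(\bar xt-\lambda\Phi(t)).$$

Write $\theta=\theta(\bar x)$. If $\theta>1/2$, then $\Phi(t)\ge(t-M)_+$ bounds the supremum by $M\bar x\le2M\bar x\theta$.

Now let $\theta\le1/2$ and $t\ge2M\theta$. Splitting $\mathrm{Poi}(t)$ into $M$ independent parts of equal mean gives

$$\Phi'(t)\ge(1-e^{-2\theta})^M\ge\theta^M=\bar x/\lambda.$$

So $\bar xt-\lambda\Phi(t)$ is nonincreasing beyond $2M\theta$, and its supremum is at most $2M\bar x\theta$. ∎

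#### A.2.3 Proof of Lemma 3

The greedy cutoff passes through $G$ and never lowers $U$, and $U(G)\ge R(G)/2$. The first $M$ candidates incur no penalty, so $|G|\ge M$. Since $j$ is not in the core, (2) gives

$$\theta(x_j)^M\le 2D(G)\le4\,\mathrm{sym}_M(p_G).$$

For (a), raise this to the power $\beta$, use $\mathrm{sym}_M(p_G)^\beta\le\mathrm{sym}_M((p_i^\beta)_{i\in G})$, and apply (1).

For (b), let $z_i=1$ on $H$ and $z_i=p_i/\sigma$ on $G\setminus H$. Each $M$-subset of $G$ has at least $M-h$ members outside $H$. So $\mathrm{sym}_M(p_G)\le\sigma^{M-h}\,\mathrm{sym}_M(z)$, and (1) applies again. ∎

#### A.2.4 Proof of Lemma 4

For (a), let $G$ be the core of the pool formed by the copies alone. Either $G$ contains all of them and $\mu_G\ge M$, or Lemma 3(a) with $\beta=1$ gives $\mu_G\ge M\theta(x)/(4e)$. In both cases $U(G)\ge x\mu_G/2$.

For (b), the sure candidates contribute $hc$ and reduce the target to $M-h$. Apply Lemma 2 to the copies of $(x,p)$, with this target and $G=\emptyset$. ∎

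#### A.2.5 Proof of Lemma 5

The core contains the $\min\{h,M\}$ largest $w_i$, which gives the first claim.

Let $h\le M$, and let $H\subseteq G$ be the reserved set. Members of $H$ have $w_i\ge w_j$, and members of $G\setminus H$ have $x_i\ge x_j$. So every $i\in G$ has $w_i\ge\delta x_j$, and hence $\sigma\ge\delta$.

Values outside $G$ are at most $x_j$, and $Mx_j\le r/\sigma$. Hence $W\le r+Mx_j\le2r/\sigma$.

The bound on $\theta(x_j)$ is trivial if $\sigma=1$. Otherwise $\mu_{G\setminus H}\le r/x_j=M\sigma$, so Lemma 3(b) applies with $A\le2$. Finally, Lemma 2 with $\bar x=x_j$ gives $\mathrm{OPT}\le r+W+16e\,r\sigma^{-h/M}$. ∎

### A.3 Proof of Theorem 1

**Part (a).** The first $M$ candidates are free of penalty, so $U(S_{\rm XP})\ge W$. We show that $\mathrm{OPT}\le W+U(S_{\rm X})$.

Index the candidates in the order used by xGreedy, so that $S_{\rm X}=[k]$. For the analysis, append infinitely many candidates of type $(0,1)$. The numbers $d_i=\lambda\,\mathbb P(N_{[i-1]}\ge M)$ are nondecreasing. The stopping rule gives $d_k\le x_k$ and $x_{k+1}\le d_{k+1}$. We can therefore choose $v$ with

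$$\max\{d_k,x_{k+1}\}\le v\le\min\{d_{k+1},x_k\}.$$

Let $\Psi$ interpolate the points $(\mu_{[i]},V([i]))$, $i\ge0$, linearly. Its slopes are $d_i/\lambda$, so $vt-\lambda\Psi(t)$ is maximized at $t=\mu_{[k]}$.

Moreover, $\Psi(t)$ is the expected loss of a prefix together with one further Bernoulli variable, with total mean $t$. Lemma 1 thus gives $\Psi\le\Phi$. For all $t\ge0$, it follows that

$$vt-\lambda\Phi(t)\le v\mu_{[k]}-\lambda V([k]).\tag{4}$$

Take any $S$, and let $T$ be as in Lemma 1. Then

$$\begin{aligned}U(S)&\overset{\rm(i)}\le W+\sum_{i\in T}p_i(x_i-v)+v\mu_T-\lambda\Phi(\mu_T)\\&\overset{\rm(ii)}\le W+\sum_{i\le k}p_i(x_i-v)+v\mu_{[k]}-\lambda V([k])=W+U(S_{\rm X}).\end{aligned}$$

Step (i) uses Lemma 1 and $R(S\setminus T)\le W$. Step (ii) uses (4) and $x_k\ge v\ge x_{k+1}$.

**Part (b).** Let $M=2$ and $\lambda=k^2$ for an integer $k\ge6$. The pool consists of

- $k$ copies of $(k^2,k^{-3})$,
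- two copies of $(2,2/k)$,
- one candidate $(1,1)$ and one candidate $(5/k,1)$.

In the order by $x$, the first two groups have reward $1+8/k$ and block the rest. In the order by $xp$, the two sure candidates come first, have reward $1+5/k$, and block the rest.

The first group together with $(1,1)$ has reward 2. Its penalty is at most $\lambda k^{-4}/2$, by (1) and the inequality $(N-1)_+\le\binom N2$. Letting $k\to\infty$ proves the claim.

**Part (c).** Let $M=1$. Take one candidate $(1,1)$ and many copies of $(\delta^{-1/2},\delta)$. One of the two types is ranked first with probability at least $1/2$.

If it is the risky type, set $\lambda=\delta^{-3/2}$. On that event the first candidate blocks the rest, so the best prefix earns $\sqrt\delta$, while $\mathrm{OPT}\ge1$.

If it is the sure type, set $\lambda=\delta^{-1/2}$. On that event the best prefix earns 1, while $\mathrm{OPT}\gtrsim\delta^{-1/2}$ by Lemma 4(a). ∎

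### A.4 Proof of Theorem 2

The number $\beta_M$ solves $\beta^2+(2M-1)\beta-M=0$. With $\alpha=1-\beta$, this equation reads

$$\beta=\alpha+\alpha\beta/M.\tag{5}$$

#### A.4.1 Proof of Theorem 2(a)

Let $\beta=1-\alpha$ and $A=\frac1M\sum_{i\in G}p_i^\beta$. Then $A\ge\delta^\beta$ and $R(G)\ge MsA$. Values outside $G$ are at most $\bar x=s\delta^{-\alpha}\le x_j\delta^{-\alpha}$. By Lemma 3(a),

$$\theta(\bar x)\le\theta(\bar x)^\beta\le\delta^{-\alpha\beta/M}\,\theta(x_j)^\beta\le4eA\,\delta^{-\alpha\beta/M}.$$

Substituting into (3) gives

$$\mathrm{OPT}/R(G)\le1+\delta^{-\beta}+8e\,\delta^{-\alpha-\alpha\beta/M}.$$

The second claim follows from (5), because $\alpha\beta/M$ decreases in $M$. ∎

#### A.4.2 Proof of Theorem 2(b)

Let $\beta=\beta_M$, $\alpha=1-\beta<1/2$ and $K=256e$. Suppose that, for all $\delta\le\delta_0$, some score has ratio at least $K\delta^\beta$ on all instances with target $M$. Shrink $\delta_0$ so that $\delta_0^\alpha\le1/2$.

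Call a type *low* if its score is at most that of $(1,1)$, and *high* otherwise. In this proof a wall has type $(1,1)$. For $p\le\delta_0$, define

$$X(p)=\sup\{x:(x,p)\text{ is low}\},\qquad Y(p)=X(p)\,p^\alpha.$$

**Showing $Y(p)\ge1$.** Suppose $(p^{-\alpha},p)$ is high. Take $M$ copies of it and a wall, with $\lambda=p^{-M}$. The copies block the wall, so the best prefix earns $Mp^\beta$. Since $\mathrm{OPT}\ge M$, the ratio is at most $p^\beta$, a contradiction.

**Showing $Y(p)<\infty$.** Let $(x,p)$ be low with $x\ge1$. Take a wall and many copies of $(x,p)$, with $\lambda=x$. The best prefix earns $M$, so Lemma 4(a) gives $Kp^\beta\le8e/x$.

**A contraction.** Let $q\le\delta_0$ and $p=q^{M/\alpha}\le q^2$. We claim that $Y(p)\le Y(q)/2$. If $X(p)\le X(q)$, this follows from $(p/q)^\alpha\le q^\alpha\le1/2$.

Otherwise set $\lambda=2X(p)$, and choose a low type $(x,p)$ with $x\ge X(p)/2$. Consider the following pool, listed in the order of its ranking:

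1. $M$ copies of the high type $(2X(q),q)$;
2. a wall;
3. many copies of $(x,p)$.

All values are at most $\lambda$. The first group blocks the wall, because $\lambda q^M=2Y(p)\ge2$. The wall blocks the third group. So the best prefix earns $2MX(q)q$.

Since $\theta(x)\ge1/4$, Lemma 4(a) gives $\mathrm{OPT}\ge MX(p)/(64e)$. Hence $Kp^\beta\le128e\,X(q)q/X(p)$. Rearranging and using (5),

$$Y(p)\le\tfrac12Y(q)\,q^\beta p^{\alpha-\beta}=\tfrac12Y(q)\,p^{\alpha\beta/M+\alpha-\beta}=\tfrac12Y(q).$$

Iterating the claim drives $Y$ below 1, a contradiction. ∎

### A.5 Proof of Theorem 3

By rescaling the values, we assume $\lambda=1$.

#### A.5.1 Proof of Theorem 3(a)

Let $\tau=\sqrt{\max\{\delta,s\}}$ and $B=\frac1M\sum_{i\in G}\sqrt{p_i}$. Each $i\in G$ has $x_i\sqrt{p_i}\ge s$ or $x_i\ge\sqrt s$. In both cases $w_i\ge s\sqrt{p_i}\,\sqrt\delta/\tau$. Hence

$$R(G)\ge\sqrt\delta\cdot MsB/\tau.$$

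Values outside $G$ are at most $\bar x=s/\tau\le\sqrt s$. Lemma 3(a) with $\beta=1/2$ gives

$$B\gtrsim s^{1/(2M)}\ge\max\{\sqrt s,\ \theta(\bar x)\}.$$

Also $B\ge\sqrt\delta$, so $B\gtrsim\tau$. Now (3) yields $\mathrm{OPT}\lesssim R(G)+MsB/\tau\lesssim R(G)/\sqrt\delta$. ∎

#### A.5.2 Proof of Theorem 3(b)

Let $\sigma=s^{1/(M+1)}\le1$, $H=\{i\in G:p_i\ge\sigma\}$ and $h=|H|$. Put $A=\frac1M\sum_{i\in G}\min\{1,p_i/\sigma\}$.

Each $i\in G$ has $w_i\ge s$ or $x_i\ge\sigma^M=s/\sigma$, so $R(G)\ge MsA$. Values outside $G$ are at most $\sigma^M$, so (3) gives $\mathrm{OPT}\le R(G)+3Ms$. It remains to show that $A\gtrsim\Gamma_M(\delta)$.

We may assume $A<1$. Then $h\le AM<M$, and $|G|\ge M$ implies $A\ge\delta/\sigma$. Since $\theta(x_j)\ge\sigma^{1+1/M}$, Lemma 3(b) gives

$$4eA\ge\sigma^{(h+1)/M}\ge(\delta/A)^{(h+1)/M}.$$

If $h=0$, this gives $A\gtrsim\delta^{1/(M+1)}$.

If $h\ge1$, then $(h+1)/M\le2A$, so $4eA\ge\delta^{2A}$. Hence either $2A\ge\omega$ or $4eA\ge\delta^\omega=\omega$. ∎

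#### A.5.3 Proof of Theorem 3(c)

Let $\gamma=\Gamma_M(\delta)$. We may assume $\gamma\le1/2$. Then $\gamma\ge\sqrt\delta$, because $\gamma$ equals $\delta^{1/(M+1)}$ or $\delta^\gamma$.

**Case 1: $\gamma=\delta^{1/(M+1)}$.** Use a wall of type $(c,1)$ with $c=\delta^M$. Any $M$ candidates block it. Call a value $x$ *high* if $(x,\delta)$ scores strictly above $(c,1)$, and *low* otherwise. Consider the values $y_k=\min\{1,2^kc\gamma/\delta\}$ for $k\ge0$.

- Suppose $y_0$ is high. Take $M$ copies of $(y_0,\delta)$ and the wall. The ratio is at most $y_0\delta/c=\gamma$.
- Suppose every $y_k$ is low. Take the wall and many copies of $(1,\delta)$. By Lemma 4(a), the ratio is $\lesssim c\le\gamma$.
- Otherwise some $y_k$ is low and $y_{k+1}$ is high. Take $M$ copies of $(y_{k+1},\delta)$, the wall, and many copies of $(y_k,\delta)$. The best prefix earns at most $2My_k\delta$. Since $\theta(y_k)\ge\theta(y_0)=\delta/\gamma$, Lemma 4(a) gives $\mathrm{OPT}\gtrsim My_k\delta/\gamma$.

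**Case 2: $\gamma=\omega$.** Here $\delta^\omega\le\delta^{1/(M+1)}$, so $2\omega M\ge1$. Hence $h=\lceil2\omega M\rceil$ is at most $\min\{M,4\omega M\}$.

Let $t=\sqrt\delta$, so that $t\le\omega$ and $t^{2\omega}=\omega$. Put $c=t^{M+1}$, and consider the sure type $(c,1)$ and the risky type $(t^M,\delta)$. Many copies of either type give $\mathrm{OPT}\gtrsim Mc$.

Suppose the sure type scores at least as high as the risky type. Take $h$ sure copies and many risky copies. If $h=M$, every prefix earns at most $hc$. If $h<M$, Lemma 4(b) bounds every prefix by $hc+Mct+2Mc\,t^{h/M}$. Both bounds are at most $7\omega Mc$.

Suppose instead that the risky type scores higher. Take $M$ groups of $b=\lceil2\omega/t\rceil$ risky copies, and $M$ sure copies. We have $2\omega t\le b\delta\le3\omega t\le1$. So each group contains an acceptance with probability at least $b\delta/2\ge\omega t$.

Consider the prefix with all risky copies and $h$ sure copies. It reaches $M$ acceptances with probability at least

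$$(\omega t)^{M-h}\ge\omega^Mt^{M-h}=t^{2\omega M+M-h}\ge t^M\ge c.$$

It therefore blocks the remaining candidates. Its reward is $Mb\delta t^M+hc\le7\omega Mc$. ∎

### A.6 Proof of Theorem 4

#### A.6.1 Proof of Theorem 4(a)

The upper bound is the case $M=1$ of part (b), proved below.

For the lower bound, let $\sigma=\sqrt\delta$ and sort by $x\max\{p,\sigma\}$. Let $H=\{i\in G:p_i\ge\sigma\}$ and $A=\frac1M\sum_{i\in G}\min\{1,p_i/\sigma\}$. Then $R(G)\ge MsA$ and $A\ge\sigma$. Values outside $G$ are at most $\bar x=s/\sigma$.

If $A\ge1$, then $\theta(\bar x)\le A$. Otherwise $|H|\le M-1$, and Lemma 3(b) gives $\theta(\bar x)\le\sigma^{-1/M}\theta(x_j)\le4eA$. In both cases (3) yields $\mathrm{OPT}\lesssim R(G)/\sigma$. ∎

#### A.6.2 Proof of Theorem 4(b)

Let $\gamma=\Gamma_M(\delta)$, and note that $\gamma\ge\delta$.

**Lower bound.** If $n\le M$, every ranking is optimal, so assume $n>M$. Suppose the $M$ candidates of highest value have reward at least $\gamma W$. Then use Reserve(0). We have $r\ge\gamma W$, so Lemma 5 gives $\mathrm{OPT}\lesssim r/\gamma$.

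Otherwise the $M$ highest values sum to less than $\gamma W/\delta$. Use Reserve($h$) with $h=\max\{1,\lfloor\gamma M/2\rfloor\}$. Then $r\ge hW/M\ge\gamma W/4$.

At least $M-h+1\ge M/2$ candidates have value at least $x_j$. So $Mx_j\le2\gamma W/\delta$, and hence $\sigma\ge\frac h{2M}\cdot\frac\delta\gamma$. Therefore

$$\sigma^{h/M}\overset{\rm(i)}\gtrsim(\delta/\gamma)^{h/M}\overset{\rm(ii)}\ge\gamma.$$

Step (i) holds because $(y/2)^y$ is bounded away from zero on $(0,1]$. For $h=1$, step (ii) follows from $\gamma^{M+1}\le\delta$. For $h>1$, it follows from $h/M\le\omega$ and $\delta^\omega=\omega\ge\gamma$. Lemma 5 now gives $\mathrm{OPT}\lesssim r/\gamma$.

**Upper bound.** As in Appendix A.5.3, we may assume $\sqrt\delta\le\gamma\le1/2$. Take a wall of type $(1,1)$ and many copies of $(X,\delta)$, where $X=\gamma/\delta\ge1$. Let $h$ be the number of sure candidates among the first $M$ in the ranking.

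If $h\le\gamma M$, set $\lambda=X\delta^{-M}$. The first $M$ candidates block the rest and earn at most $2\gamma M$, while $\mathrm{OPT}\ge M$.

If $h>\gamma M$, let $t=\delta/\gamma^2\le1$ and set $\lambda=Xt^{-M}$. Then $\theta(X)=t$, so Lemma 4(a) gives $\mathrm{OPT}\gtrsim MXt=M/\gamma$.

A prefix earns at most $M$ if it has length at most $M$ or contains the whole wall. Any other prefix contains between $h$ and $M-1$ sure candidates. By Lemma 4(b), it earns at most

$$2M+2(M/\gamma)\,t^{h/(M-h)}.$$

If $\gamma=\delta^{1/(M+1)}$, then $t=\gamma^{M-1}$ and $h\ge1$, so $t^{h/(M-h)}\le\gamma$. If $\gamma=\omega$, then $t^{h/(M-h)}\le t^\omega=\omega^{1-2\omega}\le3\omega$. Every prefix thus earns at most $8M$, and the ratio is $\lesssim\gamma$. ∎

#### A.6.3 Proof of Theorem 4(c)

Rescale so that $\lambda=1$, and let $\gamma=\delta^{1/4}$.

**Upper bound.** Take one candidate $(\delta^{7/4},1)$ and $\lceil2/\delta\rceil$ copies of $(\delta,\delta)$.

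If a risky candidate is ranked first, set $M=1$. This candidate blocks the rest and earns $\delta^2$, while $\mathrm{OPT}\ge\delta^{7/4}$.

If the sure candidate is ranked first, set $M=2$. By Lemma 4, every prefix earns at most $\delta^{7/4}+6\delta^2$, while $\mathrm{OPT}\gtrsim\delta^{3/2}$.

**Lower bound.** Let $m\ge1$ be the integer with $\delta^m<x_{\max}\le\delta^{m-1}$. Let $G_0$ be the core of Reserve(0) at target 1, and put $r_0=R(G_0)$. We use Reserve($h$) with

$$h=\begin{cases}\lfloor m/4\rfloor&\text{if }m\ge4,\\0&\text{if }m\le3\text{ and }r_0\ge\gamma w_{\max},\\1&\text{otherwise.}\end{cases}$$

This choice does not depend on $M$. In the notation of Lemma 5, we show that $\mathrm{OPT}\lesssim r/\gamma$ for every $M$.

**Case 1: $M\ge5(m+1)$.** Here $h\le m+1\le M/5$. Lemma 5 gives $\mathrm{OPT}\lesssim r/\sigma$, so it suffices to show $\sigma\gtrsim\gamma$. We may assume $\sigma<1$.

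The core contains a candidate of value $x_{\max}$, so $x_j>r/M\ge\delta^{m+1}/M$. Hence $\theta(x_j)\ge\delta^{(m+1)/M}/2$. The bound on $\theta(x_j)$ in Lemma 5 now gives

$$\sigma\gtrsim\delta^{(m+1)/(M-h)}\ge\gamma.$$

**Case 2: $M<5(m+1)$ and $m\ge4$.** Here $h\gtrsim M$, so $r\gtrsim W$. If $M\ge m$, then $h/M\le1/4$, and Lemma 5 with $\sigma\ge\delta$ gives the claim.

If $M<m$, then $\theta(x_{\max})\le\delta$. Apply Lemma 2 to the set of the $M$ candidates of highest value, with $\bar x$ the smallest value in that set. Since $M\bar x\delta\le W$, we get $\mathrm{OPT}\le4W\lesssim r$.

**Case 3: $M<5(m+1)$ and $m\le3$.** Here $M<20$, so $W\le20w_{\max}$.

Suppose $h=0$. Raising the target only lowers $D$, so the core contains $G_0$. Then $r\ge\gamma w_{\max}$, and Lemma 5 gives the claim.

Suppose $h=1$. Then $r\ge w_{\max}$ and $\delta x_{\max}\le r_0<\gamma w_{\max}$. Hence $\sigma\ge\delta/(20\gamma)=\gamma^3/20$. For $M\ge3$, this gives $\sigma^{1/M}\gtrsim\gamma$, and Lemma 5 again gives the claim.

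It remains to treat $h=1$ and $M\le2$. Since $r_0<w_{\max}$, some candidate follows $G_0$ in the order by value. Let $y$ be the value of the first such candidate. Then $r_0\ge y\mu_{G_0}$ and $\mu_{G_0}\ge\delta$. Lemma 3(a) at target 1 also gives $\mu_{G_0}\gtrsim y$. Taking the geometric mean of these two bounds yields $r_0\gtrsim\sqrt\delta\,y^{3/2}$.

Finally, apply Lemma 2 to $G_0$ at target $M\le2$, where $\theta(y)\le\sqrt y$:

$$\mathrm{OPT}\le r_0+W+4y^{3/2}\lesssim w_{\max}+\frac{r_0}{\gamma^2}\lesssim\frac{w_{\max}}\gamma\le\frac r\gamma.\qquad∎$$
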